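# ESTIMATING A DENSITY ON THE POSITIVE HALF LINE BY MIXED HERMITE SERIES

Claude

*Autonomous unpublished manuscript*

## Abstract

A density on $(0,\infty)$ can be expanded in the even Hermite functions or in the odd ones. We ask what is gained by selecting some of each, subject to the selection being complete and minimal in $L^2(0,\infty)$. For a large class of selections, and bounded densities with $f''-x^2f$ square integrable, we find the mean integrated square error with exact constants. Suitable Riesz bases attain every rate $n^{-\gamma}$ with $0<\gamma<4/5$, against $n^{-3/4}$ for the even series. Over all complete minimal selections, a non-increasing rate $r_n$ is attainable for these densities, with non-random truncation or weights, if and only if $\sum(nr_n)^{-5}<\infty$.

*AMS subject classification:* Primary 62G07; secondary 42C15.
*Key words:* Biorthogonal series, boundary bias, density estimate, Hermite series, mean square error.

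## 1. Introduction and summary

Hall [8] compared two Hermite series estimators of a density $f$ on the positive half line. For smooth $f$, the mean integrated square error of the odd series is of order $n^{-1/2}$ when $f(0)\ne0$, and that of the even series is of order $n^{-3/4}$ when $f'(0)\neq0$. For the even series he recovered the kernel rate $n^{-4/5}$ on compact sets away from the origin.

Each of these series discards half of the Hermite functions, and there are many other halves. Let $\Lambda=\{\lambda_0<\lambda_1<\cdots\}$ be a set of non-negative integers, and let $\phi_k$ be the restriction to $(0,\infty)$ of the Hermite function $h_{\lambda_k}$. Call $\Lambda$ *admissible* if $\{\phi_k\}$ is complete in $L^2=L^2(0,\infty)$ and minimal, that is, no member lies in the closed span of the others. Then there are unique $g_k\in L^2$ with $\int\phi_lg_k=\delta_{kl}$, and a random sample $X_1,\dots,X_n$ from $f$ yields the estimator

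$$\hat f_n(x;m)=\sum_{k=0}^m\hat c_k\phi_k(x),\qquad \hat c_k=n^{-1}\sum_{i=1}^ng_k(X_i).$$

Is the even set the best choice of $\Lambda$? If not, how well can one do?

In Section 2 we show that the even set can be improved upon. The set $\{j\equiv0,1,4\pmod 6\}$ gives a Riesz basis with the same asymptotic variance and the rate $n^{-11/14}$. Other Riesz bases give any exponent below $4/5$, and admissible sets give any non-increasing rate $r_n$ for which

$$\sum_n(nr_n)^{-5}<\infty.\tag{1.1}$$

These results hold for bounded $f$ with $f''-x^2f\in L^2$. In Section 3 we prove that (1.1) is necessary. A single smooth density shows this for every admissible $\Lambda$, even if the terms of the series receive the best possible non-random weights. Thus $n^{-4/5}(\log n)^c$ is attainable precisely when $c>1/5$, and $n^{-4/5}$ is not attainable.

Hermite estimators on the whole line were studied by Schwartz [11] and Walter [14]. For the modern theory of Hermite and Laguerre estimators see [3] and [5], and for estimators built on spline bases see [10]. We know of no earlier treatment of mixed Hermite series. Our lower bound concerns complete minimal Hermite series only. Projection on a redundant system, such as the even functions together with $h_1$, is not subject to it; that device goes back at least to Eubank and Speckman [7].

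Several of our tools are borrowed. Dual systems are classically constructed from a generating function, and general criteria for bases of this type appear in Hruščëv, Nikol'skii and Pavlov [9] and Tarasenko and Volkova [13]. Our basis condition is an analogue of Avdonin's [1] "1/4 in the mean" theorem for exponentials. We regard a complete minimal system as the eigenfunctions of a rank one perturbation, as in Baranov and Yakubovich [2]; the self-adjoint cases for the Hermite operator are described in [4]. The idea that a multiplier is determined by its action on one function is familiar from Dimovski [6]. What we believe to be new is the error formula for mixed series and both halves of the criterion (1.1).

## 2. Estimation by regular mixed series

The $h_j$ are orthonormal on the whole line, so in $L^2(0,\infty)$

$$\Big\|\sum c_k\phi_k\Big\|^2\le\sum|c_k|^2.\tag{2.1}$$

Write $(u,v)=\int_0^\infty uv$, without conjugation. The functions $e_j=(-1)^j2^{1/2}h_{2j}$ form an orthonormal basis of $L^2$. Put

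$$u_j=(u,e_j),\qquad\beta_j=e_j(0)>0,\qquad\mu_j=2j+1,\qquad\nu_k=\lambda_k+1,$$

and recall that $\beta_j^2\sim(2/\pi)j^{-1/2}$. Positive constants $c,C$ may depend on $\Lambda$, and $\asymp$ denotes a two-sided bound with such constants.

Let $Lu=\frac12\{-u''+(x^2+1)u\}$, so that $Le_j=\mu_je_j$ and $L\phi_k=\nu_k\phi_k$. Let $\mathcal D=\{u\in L^2:Lu\in L^2\}$, with norm $\|u\|+\|Lu\|$. No condition is imposed at the origin. For complex $z$ different from every $\mu_j$ define

$$R_zu=\sum_j\frac{u_je_j}{\mu_j-z},\qquad\rho_z=\sum_j\frac{\beta_je_j}{\mu_j-z}.$$

Then $R_z$ maps $L^2$ boundedly into $\mathcal D$, and $(L-z)R_zu=u$. Also $L\rho_z=z\rho_z$, because $(\rho_z,Lu-zu)=\sum\beta_ju_j=u(0)=0$ for $u\in C_c^\infty(0,\infty)$. The potential is bounded below, so by Weyl's limit point theorem every $L^2$ solution of $Lu=zu$ is a multiple of $\rho_z$. Integration by parts identifies

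$$\rho(x)\equiv\rho_0(x)=2e^{x^2/2}\int_x^\infty e^{-y^2}dy.$$

Every admissible set carries its own boundary condition, which need not be local.

**LEMMA 1.** *If $\Lambda$ is admissible, there is a unique continuous linear functional $B$ on $\mathcal D$ with $B(\rho)=1$ and $B(\phi_k)=0$ for all $k$. It satisfies $B(\rho_z)\ne0$ for $z\notin(0,\infty)$, and for some constants $\gamma_k$,*

$$(Lu,g_k)-\nu_k(u,g_k)=\gamma_kB(u),\qquad u\in\mathcal D.\tag{2.2}$$

PROOF. Suppose a continuous functional $\ell$ annihilates every $\phi_k$ and one $\rho_z$ with $z\notin(0,\infty)$. Since $u-R_z(L-z)u$ is a multiple of $\rho_z$, we have $\ell(u)=\ell(R_z(L-z)u)$. Hence the bounded functional $\ell R_z$ on $L^2$ annihilates every $\phi_k$. By completeness it vanishes, and so does $\ell$.

The left side $B_k(u)$ of (2.2) annihilates every $\phi_l$. Moreover $B_0(\rho_z)=(z-\nu_0)\sum_j\beta_j(g_0,e_j)/(\mu_j-z)$ is not identically zero. Therefore $B_0(\rho_z)\ne0$ for $z\notin(0,\infty)$, and we take $B=B_0/B_0(\rho)$. The first paragraph also gives uniqueness and $B_k=B_k(\rho)B$. ∎

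Call $\Lambda$ *regular with shift $\delta$* if there is a function $\Delta$ on $[0,\infty)$ with $\Delta(x)\to\delta$ as $x\to\infty$, $|\Delta'(x)|\le C/(1+x)$, and

$$\sum_{k=0}^m\{\lambda_k-2k-\Delta(k)\}=O(1).$$

Define

$$P_m=\prod_{k=0}^m\frac{\lambda_k+1}{2k+1},\qquad b_m=m^{-3/2}P_m^2,$$

and let $\mathcal F(K)$ be the class of densities $f\in\mathcal D$ with $\sup f+\|Lf\|\le K$.

**THEOREM 1.** *Let $\Lambda$ be regular with shift $\delta\in[-\frac12,\frac32)$, and assume*

$$\sum_m(m^3b_m)^{-1}<\infty,\tag{2.3}$$

*which is automatic if $\delta>-\frac12$. Then $\Lambda$ is admissible, and if $\delta>-\frac12$ the $\phi_k$ form a Riesz basis of $L^2$. For each bounded density $f\in\mathcal D$,*

$$\int_0^\infty\mathrm E[\hat f_n(x;m)-f(x)]^2dx=\frac{2m^{1/2}}{\pi n}+C_\delta B(f)^2b_m+o(n^{-1}m^{1/2}+b_m)$$

*as $m,n\to\infty$, where, with $a=\frac32-\delta$,*

$$C_\delta=\frac1{2\pi^2a}\int_0^\pi\frac{\sin a\theta}{\sin(\theta/2)}\,d\theta>0.$$

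*The error is $O(n^{-1}m^{1/2}+b_m)$ uniformly on each $\mathcal F(K)$.*

For the even set, $\delta=0$, $P_m=1$ and $B(f)=-f'(0)/2$, so the bias term is $(12\pi)^{-1}f'(0)^2m^{-3/2}$. For the odd set, $\delta=1$, $P_m^2\sim\pi m$ and $B(f)=\pi^{-1/2}f(0)$, so it is $\pi^{-1}f(0)^2m^{-1/2}$. Both agree with Theorem 1 of [8].

For any $\delta\in(-\frac12,\frac32)$ we may take $\lambda_0=0$ and $\lambda_k=2k+\lfloor(k+1)\delta\rfloor-\lfloor k\delta\rfloor$ for $k\geq1$. Then $b_m\asymp m^{\delta-3/2}$, and $m\asymp n^{1/(2-\delta)}$ gives the rate

$$n^{-(3-2\delta)/(4-2\delta)}.$$

The exponent runs through $(0,4/5)$. The example in Section 1 has $\delta=-1/3$. The comparison with the even series concerns densities with $f'(0)\ne0$; if $f'(0)=0\ne B(f)$, the even series is the better one.

The endpoint $\delta=-\frac12$ gives faster rates still.

**THEOREM 2.** *Let $r_n>0$ be non-increasing and satisfy (1.1). There are an admissible $\Lambda$, with $\lambda_k\in\{2k-1,2k\}$, and integers $m(n)$ such that for every $K$,*

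$$\sup_{f\in\mathcal F(K)}\int_0^\infty\mathrm E[\hat f_n(x;m(n))-f(x)]^2dx=O(r_n).$$

PROOF OF THEOREM 1. The integers $d_k=\lambda_k-2k$ are bounded, and summation by parts gives

$$\log P_m=\tfrac12\sum_{k\le m}\Delta(k)/(k+1)+O(1).\tag{2.4}$$

Hence for each $\epsilon>0$ and $j\ge k\ge1$, the ratio $P_j/P_k$ lies between constant multiples of $(j/k)^{\delta/2-\epsilon}$ and $(j/k)^{\delta/2+\epsilon}$. We use these power bounds freely. Define

$$F(z)=\prod_{k=0}^\infty\frac{1-z/\nu_k}{1-z/\mu_k}.$$

**LEMMA 2.** *(i) $|F(z)|\asymp1/P_{\lfloor|z|\rfloor}$ on the set where $\operatorname{dist}(z,\mathbb Z)\ge\frac14$.*

*(ii) If $m\to\infty$ and $z/2m\to-e^{2i\theta}$ with $|\theta|<\pi/2$, then $P_mF(z)\to e^{-i\delta\theta}$.*

PROOF. We have

$$P_mF(z)=\prod_{k\le m}\Big(1+\frac{d_k}{\mu_k-z}\Big)\prod_{k>m}\frac{1+d_k/(\mu_k-z)}{1+d_k/\mu_k}.\tag{2.5}$$

For (i) we may suppose that $m=\lfloor|z|\rfloor$ is large. The factors of the second product are $1+O(m/k^2)$, so its modulus is $\asymp1$. Those of the first are bounded away from zero, and $\sum|\mu_k-z|^{-2}=O(1)$. After summation by parts, the logarithm of its modulus is therefore

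$$\operatorname{Re}\sum_{k\le m}\Delta(k)/(\mu_k-z)+O(1).$$

The terms with $k\le m/4$ contribute $O(1)$. In the others $\Delta(k)-\Delta(m/2)=O(|\mu_k-z|/m)$, so we may replace $\Delta(k)$ by $\Delta(m/2)$. Finally, omitting the boundedly many terms with $|\mu_k-\operatorname{Re}z|\le2$ and comparing with an integral,

$$\operatorname{Re}\sum_{m/4<k\le m}\frac1{\mu_k-z}=\frac12\log\Big|\frac{2m-z}{m/2-z}\Big|+O(1)=O(1).$$

In (ii), $|\mu_k-z|\ge c(k+m)$. Take logarithms in (2.5), linearise, and replace $d_k$ by $\Delta(k)$, with total error $O(1/m)$. With $\zeta=e^{2i\theta}$, the resulting Riemann sums converge to

$$\frac\delta2\Big\{\int_0^1\frac{dx}{x+\zeta}+\int_1^\infty\Big(\frac1{x+\zeta}-\frac1x\Big)dx\Big\}=-i\delta\theta.\qquad∎$$

*The dual system.* Put $\psi_z=\cos(\pi z/2)\rho_z$ and $G(z)=\cos(\pi z/2)F(z)$. Both are entire, and in $\operatorname{Re}z>0$ the zeros of $G$ are the $\nu_k$, all simple. Since $L\psi_z=z\psi_z$, we have $\psi_{\nu_k}=\kappa_k\phi_k$, and the series for $\rho_z$ shows that $|\kappa_k|\asymp(k+1)^{-1/4}$. Lemma 2(i), with the maximum and minimum principles on discs of radius $\frac14$, gives

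$$|G(\mu_j)|\le C/P_j,\qquad|G'(\nu_k)|\asymp1/P_k.$$

Set

$$v_k=(k+1)^{1/2}P_k^{-2},\qquad\sigma_k=\kappa_k/G'(\nu_k),\qquad\tau_j=-\beta_j^{-1}\operatorname{Res}_{\mu_j}F.$$

Then $\sigma_k^2\asymp1/v_k$ and $\tau_j^2\le Cv_j$, while (2.3) says that $\sum v_j/j^2<\infty$.

By Lemma 2(i), $F(z)/(z-\nu_k)\to0$ uniformly on the circles $|z|=N$, as $N\to\infty$ through half-integers. Cauchy's theorem yields

$$\frac{\sigma_kF(z)}{z-\nu_k}=\sum_j\frac{\beta_jM_{kj}}{\mu_j-z},\tag{2.6}$$

where $M_{kj}=\sigma_k\tau_j/(\mu_j-\nu_k)$ if $\mu_j\ne\nu_k$, and $M_{kj}=-\sigma_kF(\mu_j)/\beta_j=O(1)$ otherwise. In all cases

$$M_{kj}^2\le C(v_j/v_k)(1+|j-k|)^{-2}.\tag{2.7}$$

Thus $g_k=\sum_jM_{kj}e_j$ belongs to $L^2$. By (2.6), $(\psi_z,g_k)=\sigma_kG(z)/(z-\nu_k)$, and putting $z=\nu_l$ gives $(\phi_l,g_k)=\delta_{kl}$.

On the same circles $|\mu_j-z|\ge c(1+|\mu_j-N|+|z-N|)$, whence

$$\|\rho_z\|^2\le CN^{-1/2}(1+|z-N|)^{-1}.\tag{2.8}$$

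If $(\phi_k,u)=0$ for all $k$, then $(\rho_z,u)/F(z)$ is entire. It is $O(N^{-1/4}P_{\lfloor N\rfloor})=o(N)$ on the circles, so it is constant. At $z=-N$ it is $O(N^{-3/4}P_{\lfloor N\rfloor})=o(1)$. Hence it vanishes, and $u=0$. This proves that $\Lambda$ is admissible.

Let $M^{rs}$ be the block of $M$ with $2^r\le k+1<2^{r+1}$ and $2^s\le j+1<2^{s+1}$. Put $\epsilon_s=2^{-s}v_{2^s}$, so that $\sum\epsilon_s<\infty$. The operator norms satisfy

$$\|M^{rs}\|^2\le C2^{-|r-s|}v_{2^s}/v_{2^r}=C\min(1,4^{s-r})\,\epsilon_s/\epsilon_r.\tag{2.9}$$

For $|r-s|\ge2$ this follows by summing (2.7). For $|r-s|\le1$ it follows from Hilbert's inequality, which states that the matrix $(1/(p-q))_{p\ne q}$ on the integers has norm $\pi$.

If $\delta>-\frac12$, the bound in (2.9) decreases geometrically in $|r-s|$. Then $M$ is bounded, which with (2.1) and completeness gives the Riesz basis property.

For every $\delta$ under consideration, $\sum_s\min(1,4^{s-r})\epsilon_s\to0$ as $r\to\infty$, and $4^{-r}/\epsilon_r\asymp b_{2^r}$. Summing (2.9) over blocks, and using $\delta<\frac32$, we obtain

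$$\sup_{\|u\|\le1}\ \sum_{k>m}\nu_k^{-2}|(u,g_k)|^2=o(b_m).\tag{2.10}$$

*The bias.* Write $Q_mu=\sum_{k\le m}(u,g_k)\phi_k$. The operator $Au=R_0u-B(R_0u)\rho$ is bounded on $L^2$. For $f\in\mathcal D$ we have $ALf=f-B(f)\rho$, since the two sides have the same images under $L$ and $B$. In particular $A\phi_k=\phi_k/\nu_k$. By (2.1), (2.10) and completeness, $Au=\sum\nu_k^{-1}(u,g_k)\phi_k$ for all $u\in L^2$. Therefore

$$f-Q_mf=B(f)(\rho-Q_m\rho)+\sum_{k>m}\nu_k^{-1}(Lf,g_k)\phi_k,\tag{2.11}$$

and the last sum has squared norm $o(b_m)\|Lf\|^2$.

Take $N=\nu_m+\frac12$. The function $\rho_z/\{zF(z)\}$ has poles only at $0$ and the $\nu_k$. Its residues there are $\rho$ and $\sigma_k\phi_k/\nu_k$, and the latter equals $-(\rho,g_k)\phi_k$ by (2.6). With $z=-Ne^{2i\theta}$ we get

$$\rho-Q_m\rho=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\rho_z}{F(z)}\,d\theta.$$

For fixed $\theta,\theta'\in(-\pi/2,\pi/2)$,

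$$(\rho_z,\rho_{z'})\sim\frac{2^{1/2}}\pi\int_0^\infty\frac{x^{-1/2}dx}{(x-z)(x-z')}=\frac{2^{1/2}N^{-3/2}e^{-i(\theta+\theta')}}{e^{i\theta}+e^{i\theta'}}.$$

By (2.8), $\|\rho_z\|\le CN^{-3/4}(\cos\theta)^{-1/2}$. Since $\rho-Q_m\rho$ is real, Lemma 2 and dominated convergence give

$$\frac{\|\rho-Q_m\rho\|^2}{b_m}\to\frac1{2\pi^2}\iint\frac{e^{-ia(\theta+\theta')}}{2\cos\frac12(\theta-\theta')}\,d\theta\,d\theta'=C_\delta,$$

on integrating first with respect to $\theta+\theta'$. The constant is positive because $0<a\le2$ and $1/\sin(\theta/2)$ decreases on $(0,\pi)$. By (2.11), $\|f-Q_mf\|^2=\{C_\delta B(f)^2+o(1)\}b_m$.

*The variance.* Let $S$ be a finite rank operator with real kernel $S(x,y)$. The estimator $n^{-1}\sum_iS(x,X_i)$ has mean integrated square error

$$\|f-Sf\|^2+n^{-1}\{V(S)-\|Sf\|^2\},\qquad V(S)=\iint S(x,y)^2f(y)\,dx\,dy.\tag{2.12}$$

Let $\Pi_m$ be the orthogonal projection on the span of $e_0,\dots,e_m$. Then $(Q_m-\Pi_m)e_j$ equals $\sum_{k\le m}M_{kj}\phi_k$ for $j>m$. For $j\le m$ it equals $-\sum_{k>m}M_{kj}\phi_k$, the expansion of $e_j\in\mathcal D$ being convergent by (2.11). By (2.1) and (2.7), the squared Hilbert–Schmidt norm of $Q_m-\Pi_m$ is at most

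$$C\Big\{\log m+\sum_{k\le m}\frac1{v_k}\sum_{j>m}\frac{v_j}{j^2}+\sum_{j\le m}v_j\sum_{k>m}\frac1{k^2v_k}\Big\}.$$

The power bounds, together with (2.3) when $\delta=-\frac12$, show that this is $O(m^\epsilon)$ for every $\epsilon>0$. Since $f$ is bounded, $V(Q_m)^{1/2}=V(\Pi_m)^{1/2}+o(m^{1/4})$.

A unit vector $p$ in the range of $\Pi_m$ satisfies $p(x)^2\le2\|p'\|\le2(2\mu_m)^{1/2}$. Hence $\sum_{j\le m}e_j(x)^2\le Cm^{1/2}$ for all $x$. For fixed $x>0$ we have $e_j(x)=\beta_j\{\cos((4j+1)^{1/2}x)+O(j^{-1/2})\}$ (Szegő [12], §8.22), so this sum is asymptotic to $(2/\pi)m^{1/2}$. Dominated convergence gives $V(\Pi_m)\sim(2/\pi)m^{1/2}$.

The expansion now follows from (2.12). Our upper bounds depend on $f$ only through $\sup f$ and $\|Lf\|$, which proves the uniform statement. ∎

PROOF OF THEOREM 2. For $N=2^i$ put

$$\alpha_i=N^{-4}r_N^{-5},\qquad m_i=\lceil(Nr_N)^2\rceil,\qquad s_i=\log(1+m_i).$$

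By monotonicity $\sum_{N\le n<2N}(nr_n)^{-5}\ge\alpha_i/32$. Thus $\sum\alpha_i<\infty$ and $Nr_N\to\infty$. Choose $1\le l_i\to\infty$ with $\sum\alpha_il_i<\infty$, and let

$$H(s)=\sum_i\frac{\alpha_i}{1+(s-s_i)^2/l_i^2}.$$

Then $H$ is integrable, $H(s_i)\ge\alpha_i$ and $|H''|\le CH$. The logarithmic derivative of the $i$th term is at most $\min(1/l_i,2/|s-s_i|)$ in modulus. This tends to zero uniformly in $i$ as $s\to\infty$, so $H'/H\to0$.

Take $\Delta(x)=-\frac12-(H'/H)(\log(1+x))$ and $T_k=\sum_{j\le k}\Delta(j)$. Choose $k_0$ beyond which $-1<\Delta<0$. Set $\lambda_k=2k$ for $k\le k_0$, and $\lambda_k=2k+\lfloor T_k\rfloor-\lfloor T_{k-1}\rfloor$ otherwise. This set is regular with shift $-\frac12$, and (2.4) gives $b_m\asymp m^{-2}/H(\log(1+m))$. Hence (2.3) holds.

For $N/2<n\le N$ let $m(n)=m_i$. By Theorem 1 the error is at most a constant multiple of

$$N^{-1}m_i^{1/2}+m_i^{-2}\alpha_i^{-1}\le Cr_N\le Cr_n.\qquad∎$$

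## 3. Estimation by arbitrary admissible series

We now drop all regularity assumptions on $\Lambda$. Following Watson [15] we also allow weights, and consider the estimators

$$\hat f_{n,w}=\sum_kw_k\hat c_k\phi_k,$$

where the $w_k$ are non-random real numbers, all but finitely many of them zero. This covers truncation in any order, and tapering. Let $f_0=\rho/\int_0^\infty\rho$. This density is smooth and positive on $[0,\infty)$, has a Gaussian tail, and lies in $\mathcal F(K)$ for large $K$. For samples from $f_0$ put

$$J_n^*=\inf_w\int_0^\infty\mathrm E[\hat f_{n,w}(x)-f_0(x)]^2dx.$$

**THEOREM 3.** *For every admissible $\Lambda$,*

$$\sum_n(nJ_n^*)^{-5}<\infty\qquad\text{and}\qquad n^{4/5}J_n^*\to\infty.$$

*If $\phi_0,\phi_1,\dots$ is a Schauder basis of $L^2$, in particular if it is a Riesz basis, then $J_n^*\ge cn^{-\gamma}$ for some $\gamma<4/5$ depending on $\Lambda$.*

If $J_n^*=O(r_n)$, then (1.1) follows, so Theorem 2 is best possible. The last assertion shows that the range of exponents obtained for bases in Section 2 cannot be enlarged.

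PROOF OF THEOREM 3. Since $BR_0$ is bounded on $L^2$, there is a real square summable sequence $q$ with $B(R_0u)=\sum q_ju_j$. From $R_z=R_0(I+zR_z)$ and $\rho_z=\rho+zR_z\rho$ we get

$$B(R_zu)=\sum_j\frac{\mu_jq_ju_j}{\mu_j-z},\qquad B(\rho_z)=1+z\sum_j\frac{q_j\beta_j}{\mu_j-z}.\tag{3.1}$$

The convergence of $\sum q_j^2$ is the source of (1.1). Define

$$\eta(t)^2=t^{-1/2}+\sum_jq_j^2\min(\mu_j/t,\,t/\mu_j)^{1/4}.$$

Then

$$\sum_{l\ge0}\eta(2^l)^2<\infty,\qquad2^{-1/2}\le\eta(2t)^2/\eta(t)^2\le2^{1/4},\tag{3.2}$$

and the Cauchy–Schwarz inequality gives

$$\sum_j\frac{t|q_j|\beta_j}{t+\mu_j}\le Ct^{1/4}\eta(t),\qquad t\ge1.\tag{3.3}$$

Fix the weights. Let $Su=\sum w_k(u,g_k)\phi_k$, $D=I-S$ and $\xi=D\rho$. Up to a constant factor, $\xi$ is the bias at $f_0$. The next lemma shows that it determines the whole estimator.

**LEMMA 3.** *If $u_j=\beta_jp_j/\mu_j$ with $\{p_j\}$ bounded, then*

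$$(Du)_i=\xi_ip_i+\sum_{j\ne i}q_j\frac{p_i-p_j}{\mu_i-\mu_j}(\beta_i\mu_j\xi_j-\beta_j\mu_i\xi_i).\tag{3.4}$$

PROOF. By (2.2), $LDu-DLu=B(u)\sum w_k\gamma_k\phi_k$ for $u\in\mathcal D$. Taking $u=\rho$ identifies the sum as $L\xi$. Taking $u=\rho_z$, with $z$ non-real, gives $(L-z)D\rho_z=B(\rho_z)L\xi$. Consequently

$$D\rho_z=B(\rho_z)(\xi+zR_z\xi)+\alpha\rho_z$$

for a scalar $\alpha$. Apply $B$ to both sides. Since $BD=B$ and $B(\rho_z)\ne0$, we find $\alpha=-zB(R_z\xi)$. Substituting (3.1) gives (3.4) for $u=\rho_z$, that is, for $p_j=\mu_j/(\mu_j-z)$.

Taking residues at $z=\mu_l$ gives (3.4) for $u=e_l$, and hence for finitely supported $p$. The general case follows by dominated convergence, because for fixed $i$ the summands are $O(|q_j\xi_j|+|q_j|\beta_j/\mu_j)$. ∎

**LEMMA 4.** *There are $c>0$ and $t_0$, depending only on $\Lambda$, such that for all weights and all integers $t\ge t_0$, either $\|\xi\|\ge c/\{t\eta(t)\}$ or $V(S)\ge ct^{1/2}$. Here $V$ is computed at $f_0$.*

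PROOF. We show that a small bias forces $S$ to respond to many functions supported in $[0,1]$.

Choose a smooth even $\chi$, supported in $[-1,1]$, such that $\vartheta(s)=\int\chi(\tau)\cos(s\tau)d\tau$ is non-negative and $\vartheta(0)=1$. For $t\le i\le2t$ and $x>0$ put

$$\vartheta_i(x)=\vartheta(\sqrt x-\sqrt{\mu_i})+\vartheta(\sqrt x+\sqrt{\mu_i}),\qquad p^{(i)}(x)=\frac{t\,x\,\vartheta_i(x)}{\mu_i\vartheta_i(\mu_i)},$$

and let $u^{(i)}$ have coefficients $\beta_jp^{(i)}(\mu_j)/\mu_j$. Since $\vartheta_i(\mu_i)\ge1$ and $\vartheta$ decreases rapidly, $\|u^{(i)}\|\le C$.

The function $u^{(i)}$ vanishes on $(1,\infty)$. Indeed, take $v\in C_c^\infty(1,\infty)$ and set $U(\tau,x)=\sum_j\cos(\tau\sqrt{\mu_j})(v,e_j)e_j(x)$. Then $(u^{(i)},v)$ is a multiple of

$$\int\chi(\tau)\cos(\tau\sqrt{\mu_i})\,U(\tau,0)\,d\tau.$$

Now $U$ solves the wave equation $U_{\tau\tau}=-LU$ on the whole line, with initial value $v(|x|)$ and zero initial velocity. Its speed of propagation is $2^{-1/2}$, so $U(\tau,0)=0$ for $|\tau|\le1$.

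Put $d=|\sqrt x-\sqrt{\mu_i}|$. We have $p^{(i)}(x)\le Cx(1+d)^{-4}$, $x\le Ct(1+d)^2$ and $|x-\mu_i|\le Ct^{1/2}(1+d)^2$. Hence $p^{(i)}$ is bounded and $p^{(i)}(x)\le Ct^{3/2}/|x-\mu_i|$. Also $p^{(i)}(\mu_i)=t$, and the derivative of $p^{(i)}$ is $O(t^{1/2})$ for $|x-\mu_i|\le2t^{1/2}$. Therefore the divided differences $W_{ij}=\{t-p^{(i)}(\mu_j)\}/(\mu_i-\mu_j)$, with $W_{ii}=0$, satisfy

$$W_{ij}=tY_{i-j}+O\Big(\frac{t^{3/2}}{t+(i-j)^2}\Big),\qquad Y_l=\begin{cases}1/(2l),&|l|>t^{1/2},\\0,&\text{otherwise.}\end{cases}\tag{3.5}$$

The partial sums of $\sum l^{-1}\sin lx$ are uniformly bounded, so convolution with $Y$ is bounded on $\ell^2$ uniformly in $t$. The remainder in (3.5) has row and column sums $O(t)$. Thus $\|W\|\le Ct$.

Let $a_i=\sin(2\pi i/t)$ for $t\le i\le2t$, and $a_i=0$ for other integers $i$. Then

$$\Big|\sum_ia_iW_{ij}\Big|\le Ct\min(1,t^2/\mu_j^2).\tag{3.6}$$

For $j\le4t$ this follows from (3.5) on pairing $i=j\pm l$, since $|a_{j+l}-a_{j-l}|\le4\pi l/t$ and only $l\le4t$ contribute. For $j>4t$ use $\sum a_i=0$ and $Y_{i-j}-Y_{-j}=O(t/j^2)$.

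By Lemma 3,

$$Z\equiv\sum_i\frac{a_i}{\beta_i}(Du^{(i)})_i=t\sum_i\frac{a_i\xi_i}{\beta_i}+\sum_jq_j\mu_j\xi_j\sum_ia_iW_{ij}-\sum_i\frac{a_i\mu_i\xi_i}{\beta_i}\sum_jW_{ij}q_j\beta_j.$$

The first term is $O(t^{7/4}\|\xi\|)$. The second is $O(t^2\eta(t)\|\xi\|)$, by (3.6) and the Cauchy–Schwarz inequality.

For the third term, consider the $\ell^2$ norm of $\sum_jW_{ij}q_j\beta_j$ over $t\le i\le2t$. The indices $t/2\le j\le4t$ contribute $O(t^{3/4}\eta(t))$, because $\|W\|\le Ct$. For the other indices $|W_{ij}|\le Ct/(t+\mu_j)$, and (3.3) gives the same bound. Since $\mu_i/\beta_i\le Ct^{5/4}$ and $\eta(t)\ge t^{-1/4}$, we conclude that

$$|Z|\le Ct^2\eta(t)\|\xi\|.$$

On the other hand, as $t\to\infty$,

$$\sum_i\frac{a_i}{\beta_i}u^{(i)}_i=\sum_i\frac{ta_i}{\mu_i}\sim\frac t2\int_1^2\frac{\sin2\pi x}x\,dx,$$

and the integral is positive. Thus if $t$ is large and $t\eta(t)\|\xi\|$ is below a small enough constant, then $\sum_i|(Su^{(i)})_i|/\beta_i\ge ct$. Since $\sum_i\beta_i^{-2}\le Ct^{3/2}$, this implies $\sum_i(Su^{(i)})_i^2\ge ct^{1/2}$.

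Finally, the support and norm of $u^{(i)}$, and Bessel's inequality, give

$$\sum_i(Su^{(i)})_i^2\le C\sum_i\int_0^1(S(\cdot,y),e_i)^2dy\le C\int_0^1\|S(\cdot,y)\|^2dy\le CV(S),$$

because $f_0$ is bounded below on $[0,1]$. ∎

We return to the theorem. Since $\|Sf_0\|^2\le2\|f_0\|^2+2\|Df_0\|^2$, the error (2.12) is at least $\{V(S)-2\|f_0\|^2\}/n$ for $n\ge2$. It is also at least $\|Df_0\|^2$. By Lemma 4, for all large integers $t$,

$$J_n^*\ge c\min\{t^{-2}\eta(t)^{-2},\ t^{1/2}/n\}.$$

Let $t=2^l$ and $N_l=t^{5/2}\eta(t)^2$. By (3.2), $4\le N_{l+1}/N_l\le8$. For large $l$ and $N_l\le n<N_{l+1}$ we obtain

$$nJ_n^*\ge ct^{1/2}\ge c'n^{1/5}\eta(t)^{-2/5}.\tag{3.7}$$

This block of integers contributes at most $CN_lt^{-5/2}=C\eta(2^l)^2$ to $\sum(nJ_n^*)^{-5}$. The finitely many earlier terms are finite, since $J_n^*$ is non-increasing. The first two assertions now follow from (3.2) and (3.7).

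Suppose finally that the $\phi_k$ form a Schauder basis, so that $\sup\|Q_m\|<\infty$. For $t\ge1$ consider the bounded operator

$$A_tu=R_{-t}u-\frac{B(R_{-t}u)}{B(\rho_{-t})}\,\rho_{-t}.$$

It satisfies $(L+t)A_t=I$ and $BA_t=0$, so $A_t\phi_k=\phi_k/(\nu_k+t)$. Summation by parts gives $\|A_t\|\le C/t$. As $\|R_{-t}\|\le1/t$, the rank one term also has norm $O(1/t)$.

Now $\|\rho_{-t}\|\ge ct^{-3/4}$, while $|B(\rho_{-t})|\le Ct^{1/4}\eta(t)$ by (3.1) and (3.3). Hence the functional $BR_{-t}$ has norm at most $C\eta(t)$, and (3.1) shows that $\sum_{\mu_j\ge t}q_j^2\le C\eta(t)^2$. Writing $E_l=\sum_{s\ge l}\eta(2^s)^2$, we deduce from the definition of $\eta$ that

$$E_l\le C\Big\{\eta(2^l)^2+\sum_{\mu_j\ge2^l}q_j^2\Big\}\le C(E_l-E_{l+1}).$$

So $E_l$ decreases geometrically, and $\eta(t)=O(t^{-\epsilon})$ for some $\epsilon>0$. In (3.7) we have $t\ge cn^{2/5}$, and therefore $J_n^*\ge cn^{-4/5+4\epsilon/25}$. ∎
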